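# Optimal rate exponents for averaging functionals in the random coefficients logit model with bounded covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Willingness to pay, welfare changes and marginal effects in the random coefficients logit model are averages against the distribution of the random coefficients (RCs). This paper finds the best exponent of $n$ with which a bounded average can be estimated when that distribution is nonparametric. The numbers of alternatives and of RCs are arbitrary. I assume that the covariates have a positive density on a product of bounded convex sets common to all alternatives, that the non-random part of utility has range at least $\log 2$, and that the RCs have a positive density on an unknown finite union of convex bodies. The exponent is $\sigma/2$, where $\sigma\in[0,1]$ is the level of an extremal plurisubharmonic function up to which the integrand continues holomorphically. A maximum likelihood plug-in estimator attains this exponent, and so does a confidence interval that is valid in finite samples. Neither needs to know the true support. Moments and marginal effects have $\sigma=1$. If the price coefficient is random and bounded away from zero, mean willingness to pay and the value of a product share an index strictly between zero and one. Uniformly valid inference on them at the $n^{-1/2}$ rate is then impossible, even for smooth RC densities.

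## 1 Introduction

The random coefficients logit model describes a population of consumers who face the same kind of discrete choice and differ in unobserved tastes. Applied researchers seldom report the distribution of the random coefficients (RCs) for its own sake. They report averages against it, such as mean willingness to pay, compensating variation and marginal effects. Rafi (2024) calls these *averaging functionals* and asks how to conduct inference on them without a parametric RC distribution.

Any answer depends on how accurately these functionals can be learned. Rafi (2024, Theorem 4.3) states asymptotic normality at the $n^{-1/2}$ rate for a broad class of them. That result assumes that the eigenvalues of a sieve information matrix stay away from zero. This cannot happen once the sieve grows (Remark 4.1 below), so the rates remain to be determined.

The main contribution of this paper is a formula for the optimal rate exponent of a bounded averaging functional. The formula holds for any number of alternatives and of RCs, and the non-random coefficients are unknown. Its assumptions are stated in Section 2. In brief, the covariates of every alternative vary continuously over the same bounded convex sets, the non-random part of utility has range at least $\log 2$, and the true RCs have a positive density on a finite union $K$ of convex bodies.

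The covariate ranges determine a domain $\Omega\subset\mathbb C^d$ of complex taste vectors. The support $K$ determines a function $u:\Omega\to[0,1)$ that vanishes exactly on $K$. Let $\sigma$ be the supremum of the levels $s$ for which the integrand continues holomorphically to $\{u<s\}$. Then the rate $n^{-s/2}$ is attainable for every $s<\sigma$. Unless the integrand is constant in the RCs, it is attainable for no $s>\sigma$.

Under these assumptions, and with a random price coefficient bounded away from zero, the formula sorts the usual objects of interest as follows.

| Functional | Optimal rate |
|---|---|
| Moments of the RCs; choice probabilities, marginal effects and welfare effects of price changes within the covariate range | $n^{-1/2+o(1)}$ |
| Mean willingness to pay; welfare loss from withdrawing a product | $n^{-\sigma_p/2+o(1)}$ with $0<\sigma_p<1$ |
| Share of consumers below a threshold that cuts the interior of $K$ | no polynomial rate |

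When the supports are boxes, $\sigma_p$ is a ratio of elliptic integrals up to an explicit error. Suppose the full range of prices moves the log odds of the least price-sensitive consumer by $1/2$ and those of the most sensitive by $5$. Then mean willingness to pay cannot be estimated uniformly at the rate $n^{-0.22}$.

The second contribution concerns the support of the RCs. Rafi (2024, Section 5.3) finds that an overly large specified support harms performance, and leaves estimation of the support to future research. The procedures here use only an outer bound on $K$. Their exponent is nonetheless the one determined by $K$, and the confidence interval remains valid for every RC distribution within the outer bound. For willingness to pay, knowing $K$ would not improve the exponent.

The results concern exponents. I do not determine factors of order $n^{o(1)}$ or derive limit distributions.

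### 1.1 Related literature

Fox et al. (2012) prove nonparametric identification in the RC logit model, and Fox et al. (2016) study fixed-grid estimators. Escanciano (2023) shows that distribution functions and quantiles of the RCs have infinite efficiency bounds. His argument rests on discontinuity of the integrand and does not give rates. Kong et al. (2026) construct bias-aware intervals for averaging functionals evaluated at the best fixed-grid approximation. Li et al. (2026) obtain nearly parametric rates for choice probabilities in the binary model. Gaillac and Gautier (2022) study density estimation in the linear RC model when regressors have limited variation. I know of no earlier formula for the optimal exponent of a general averaging functional, or of mean willingness to pay.

The statistical tools are borrowed. Donoho and Liu (1991) and Low (1997) connect estimation and confidence intervals to a modulus of continuity. Polyanskiy and Wu (2019) dualize this modulus and evaluate it by one-variable complex analysis in other mixture models. The interval below projects the split likelihood ratio set of Wasserman et al. (2020), much as Ignatiadis and Wager (2022) project confidence sets for a mixing distribution. Adaptation through shape constraints appears in Cai et al. (2013), and adaptation to finite mixtures in Zhang and Volgushev (2026).

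The link between speed of approximation and continuation to sublevel sets is classical (Zaharjuta 1976; Siciak 1981). Grabovsky and Hovsepyan (2019) study power laws for continuation in one variable. Superpositions of Cauchy kernels belong to the duality theory of Martineau and Aizenberg (Andersson et al. 2004). Möbius inversion was applied to related kernels by Chen (1990). Stolarsky (1981) and Balasubramanian (2011) study the Euclidean distance from the zeros of an exponential sum to the diagonal, which is related to Lemma A.4. The work specific to this paper is to identify $\Omega$ for the multinomial logit, to show that choice data control every function holomorphic on $\Omega$, and to obtain the exact local exponent under the non-negativity constraint.

### 1.2 Structure of the rest of the paper

Section 2 sets out the model and defines $\sigma$. Section 3 describes the estimator and the interval. Section 4 states the results, and Section 5 applies them to two designs from the literature. Section 6 lists open questions. Proofs are in the appendix.

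## 2 Setup

### 2.1 The random coefficients logit model

There are $J+1\ge2$ alternatives. Alternative $j$ has covariates $W_j\in\mathbb R^{d_W}$ with non-random coefficients $\alpha$, and covariates $X_j\in\mathbb R^d$ with RCs $\beta\sim F$, where $d_W,d\ge1$. The RCs are independent of the stacked covariates $(W,X)\sim G_0$. For $\theta=(\alpha,F)$, the conditional choice probabilities are

$$P_\theta(y,w,x)=\int\kappa(y,w,x;\alpha,b)\,F(\mathrm db),\qquad \kappa(y,w,x;\alpha,b)=\frac{\exp(w_y'\alpha+x_y'b)}{\sum_{j=0}^J\exp(w_j'\alpha+x_j'b)}.$$

The data are $n\ge 2$ i.i.d. copies of $(Y,W,X)$ generated by $\theta_0=(\alpha_0,F_0)$ and $G_0$. A *convex body* is a compact convex set with non-empty interior.

**Assumption 2.1.** The parameter space is $\Theta=\mathcal A\times\mathrm{PM}(\mathcal B)$. Here $\mathcal A$ is compact, $\mathcal B$ is a compact box with non-empty interior, and $\mathrm{PM}(\mathcal B)$ is the set of all probability measures on $\mathcal B$. Further, $\theta_0\in\Theta$ and $F_0(K)=1$, where $K\subseteq\mathcal B$ is a finite union of convex bodies.

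**Assumption 2.2.** There are convex bodies $\mathcal W\subset\mathbb R^{d_W}$ and $\mathcal X\subset\mathbb R^d$ such that:

(i) $G_0$ is concentrated on $\mathcal S=(\mathcal W\times\mathcal X)^{J+1}$;

(ii) $G_0$ has a density that is positive almost everywhere on $\mathcal S$;

(iii) $R:=\max_{w,\tilde w\in\mathcal W}(w-\tilde w)'\alpha_0\ge\log2$.

The researcher knows $\mathcal B$ and does not know $K$. Part (iii) says that $W$ can double the odds between two alternatives. The lower bounds use only part (i), so they apply to every bounded design, including designs with discrete covariates or an outside option.

### 2.2 The averaging functional: definition and examples

For a known real-valued function $t$, let

$$\tau(\theta,G)=\iint t(w,x;\alpha,b)\,F(\mathrm db)\,G(\mathrm dw,\mathrm dx),\qquad T(b)=\int t(w,x;\alpha_0,b)\,G_0(\mathrm dw,\mathrm dx).$$

The target is $\tau_0=\tau(\theta_0,G_0)=\int T\,\mathrm dF_0$.

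**Assumption 2.3.** The function $t$ is bounded and Borel on $\mathcal S\times\mathcal A\times\mathcal B$ and uniformly Lipschitz in $\alpha$. If it depends on $(w,x)$, it is also uniformly Lipschitz in $b$.

In the examples, coordinate $p$ of $X_j$ is price, $b_p\neq0$ on $\mathcal B$, and sign conventions are ignored. A menu is *admissible* if it has at most $J+1$ alternatives, each with covariates in $\mathcal W\times\mathcal X$.

**Example 2.1** (Moments and demand). The integrand is a polynomial in $b$, or a logit choice probability on an admissible menu, or a derivative of that probability with respect to a covariate.

**Example 2.2** (Mean willingness to pay). The integrand is $b_l/b_p$ with $l\ne p$, or $\alpha_l/b_p$ with $\alpha_{0,l}\neq0$.

**Example 2.3** (Compensating variation). For two admissible menus,

$$t=\frac1{b_p}\Big\{\log\sum_{j\in\mathrm{post}}e^{w_j'\alpha+x_j'b}-\log\sum_{j\in\mathrm{pre}}e^{w_j'\alpha+x_j'b}\Big\}.$$

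### 2.3 The continuation index

Put $L=R+\log J$, $\mathcal D=\mathcal X-\mathcal X$ and $\mathcal Z=[-L,L]\times\mathcal D$. Define

$$\Omega=\{z\in\mathbb C^d:\ v+x'z\neq i\pi\ \text{ for all }(v,x)\in\mathcal Z\}.\tag{1}$$

A prime denotes transposition without conjugation. The set $\Omega$ is open, contains $\mathbb R^d$, is star-shaped about zero and is invariant under conjugation. Write $\mathcal O(V)$ for the holomorphic functions on an open set $V$.

An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic, or identically $-\infty$, on each connected piece of each complex line. The *relative extremal function* of $K$ in $\Omega$ is

$$u(z)=\sup\{\phi(z):\ \phi\text{ is psh on }\Omega,\ \phi\le1\text{ on }\Omega,\ \phi\le0\text{ on }K\}.\tag{2}$$

Let $\Omega_s=\{z\in\Omega:u(z)<s\}$. These sets grow from $K$ to $\Omega$ as $s$ goes from zero to one. When $d=1$, $u(z)$ is the probability that planar Brownian motion started at $z$ leaves $\Omega$ before hitting $K$.

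**Definition 2.1.** With the convention $\sup\emptyset=0$, the *continuation index* is

$$\sigma=\sup\{s\in(0,1]:\ \text{some }f\in\mathcal O(\Omega_s)\text{ equals }T\text{ on }\mathcal B\cap\Omega_s\}.$$

Define $\sigma^\circ$ in the same way, requiring only that $f=T$ on the interior of $K$.

## 3 The plug-in estimator and confidence interval

Let $\ell_n(\theta)=n^{-1}\sum_i\log P_\theta(Y_i,W_i,X_i)$ and

$$\rho(\theta)^2=\sum_{y=0}^J\int\big(P_\theta(y,w,x)-P_{\theta_0}(y,w,x)\big)^2\,G_0(\mathrm dw,\mathrm dx).$$

Let $\widehat\theta_n$ maximize $\ell_n$, to within $1/n$, over a set $\Theta_n\subseteq\Theta$ such that

$$\inf_{\theta\in\Theta_n}\rho(\theta)\le C_0n^{-1/2}\tag{3}$$

for a constant $C_0$. The plug-in estimator is $\widehat\tau_n=\tau(\widehat\theta_n,\widehat G_n)$, where $\widehat G_n$ is the empirical distribution of the covariates.

The choice $\Theta_n=\Theta$ satisfies (3) and has no tuning parameter. A product grid spanning $\mathcal B$ with mesh at most $n^{-1/4}$ also satisfies (3), by multilinear interpolation of $\kappa$. So does the root-density sieve of Rafi (2024), whenever it approximates the true root density to order $n^{-1/2}$ in $\mathscr L_2$.

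Fix a level $a\in(0,1/2)$. Let $\widetilde\theta$ be the estimator with $\Theta_n=\Theta$ computed from observations $i>n/2$. Set

$$\mathcal C_n=\Big\{\theta\in\Theta:\ \prod_{i\le n/2}\frac{P_{\widetilde\theta}(Y_i,W_i,X_i)}{P_\theta(Y_i,W_i,X_i)}\le\frac2a\Big\},$$

$$\mathrm{CI}_n=\Big[\inf_{\theta\in\mathcal C_n}\tau(\theta,\widehat G_n)-e_n,\ \ \sup_{\theta\in\mathcal C_n}\tau(\theta,\widehat G_n)+e_n\Big],\qquad e_n=\|t\|_\infty\sqrt{\frac{2\log(4/a)}n}.$$

For each fixed $\alpha$, the endpoints are convex programs in $F$. I write $|I|$ for the length of an interval $I$.

## 4 Theoretical results

### 4.1 The optimal exponent

The central result is deterministic. It describes how closely choice probabilities pin down the functional.

**Theorem 4.1** (Exact stability exponent). *Suppose Assumptions 2.1, 2.2 (i) and 2.3 hold.*

*(i) If Assumption 2.2 (ii) and (iii) also hold, then for each $0\le s<\sigma$ there is a constant $C$ such that*

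$$|\tau(\theta,G_0)-\tau_0|\le C\rho(\theta)^s\quad\text{for all }\theta\in\Theta.\tag{4}$$

*The same $C$ works for every $F_0$ with $F_0(K)=1$.*

*(ii) Suppose $F_0$ has a density that is positive almost everywhere on $K$, and $T$ is not constant on $\mathcal B$. Then (4) fails for every $s>\sigma$ and every $C$, even with $\alpha$ fixed at $\alpha_0$.*

The two parts meet at the same domain $\Omega$ for the following reason. Suppose $k$ alternatives share one set of covariates and the rest share another. The choice between the groups is a binary logit with intercept $\log\{k/(J+1-k)\}$, and these intercepts extend the range $R$ to $L$. Lemma A.5 shows that such binary choices control every function holomorphic on $\Omega$. Lemma A.4 shows that no other menu gives the logit kernel a singularity inside $\Omega$.

**Theorem 4.2** (Attainability).

*(i) Under Assumption 2.3, $\Pr(\tau_0\in\mathrm{CI}_n)\ge1-a$ for every $n\ge2$, every $\theta_0\in\Theta$ and every $G_0$ on $\mathcal S$.*

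*(ii) Suppose Assumptions 2.1–2.3 and (3) hold. For each $0\le s<\sigma$,*

$$\mathbb E|\widehat\tau_n-\tau_0|+\mathbb E|\mathrm{CI}_n|\le Cn^{-s/2}.$$

*The same $C$ works for every $F_0$ that satisfies $F_0(K)=1$ and (3).*

**Theorem 4.3** (Lower bound). *Under the conditions of Theorem 4.1 (ii), there are $F_n\in\mathrm{PM}(\mathcal B)$ with $\rho(\alpha_0,F_n)\le n^{-1/2}$ for which the following hold for every $s>\sigma$, even if $\alpha_0$ and $G_0$ are known.*

*(i) Every sequence of estimators $\widetilde\tau_n$ satisfies*

$$\limsup_{n\to\infty}\ n^{s/2}\max_{F\in\{F_0,F_n\}}\mathbb E_F\Big|\widetilde\tau_n-\int T\,\mathrm dF\Big|=\infty.$$

*(ii) Every sequence of intervals $I_n$ with coverage at least $1-a$ under both $F_0$ and $F_n$ satisfies*

$$\limsup_{n\to\infty}\ n^{s/2}\,\mathbb E_{F_0}|I_n|=\infty.$$

Part (ii) bounds the length at $F_0$ itself. Under the assumptions of both theorems, no interval that is valid over $\Theta$ has a better exponent at $F_0$ than $\mathrm{CI}_n$, even one designed for that $F_0$.

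The non-negativity constraint is what allows adaptation to $K$. It prevents mass placed outside $K$ from being hidden by cancellation. Lemma A.6 shows that the mass a candidate can place near a point $b$ is at most roughly $\rho^{u(b)}$.

**Remark 4.1.** Assumption C.1 (i) of Rafi (2024) bounds the smallest eigenvalue of the sieve information matrix away from zero. For a root density $h_0$ and orthonormal basis functions $\psi_1,\dots,\psi_k$, the scores are $2\int\kappa h_0\psi_j/P_{\theta_0}$. By Bessel's inequality their squares sum to at most $4\int\kappa^2h_0^2/P_{\theta_0}^2\le4/P_{\theta_0}$, which has expectation $4(J+1)$. The smallest eigenvalue is therefore at most $4(J+1)/k$, and the assumption fails when $k\to\infty$.

### 4.2 Willingness to pay and welfare

**Corollary 4.1.** *Suppose Assumptions 2.1, 2.2 (i) and 2.3 hold. Then $\sigma>0$ if and only if $T$ agrees on $\mathcal B\cap V$ with a function in $\mathcal O(V)$, for some complex neighborhood $V$ of $K$. Further, $\sigma=1$ if and only if $T$ is the restriction of a function in $\mathcal O(\Omega)$. In particular, $\sigma=1$ in Example 2.1.*

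Now suppose $b_p\neq0$ on $\mathcal B$. The complex consumers who ignore price form the set $\Pi=\{z\in\Omega:z_p=0\}$. Define

$$\sigma_p=\min_{z\in\Pi}u(z).$$

**Theorem 4.4** (Money-metric functionals). *Suppose Assumptions 2.1, 2.2 (i) and 2.3 hold, $b_p\ne0$ on $\mathcal B$, and $T(b)=\Psi(b)/b_p$ with $\Psi\in\mathcal O(\Omega)$. Then $0<\sigma_p<1$, and the following hold.*

*(i) If $\Psi$ vanishes on $\Pi$, then $\sigma=1$. This covers Example 2.3 when only prices change.*

*(ii) Otherwise $\sigma=\sigma^\circ=\sigma_p$, and whenever Theorem 4.3 applies it holds with $\lim$ in place of $\limsup$. This covers Example 2.2, and Example 2.3 when a product is withdrawn.*

*(iii) Suppose $K$ and $\mathcal X$ are boxes. Let $\Delta$ be the length of the price side of $\mathcal X$, and let $|b_p|$ range over $[\underline b,\overline b]$ on $K$. Put $a_1=e^{\Delta\underline b}$, $a_2=e^{\Delta\overline b}$ and*

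$$\overline\sigma=\int_1^{a_1}\frac{\mathrm dy}{\sqrt{y(a_1-y)(a_2-y)}}\ \Big/\ \int_0^{a_1}\frac{\mathrm dy}{\sqrt{y(a_1-y)(a_2-y)}}.$$

*Then*

$$\overline\sigma-\frac4\pi e^{-L/2}\le\sigma_p\le\overline\sigma,\qquad 1\le\frac{\overline\sigma}{\frac2\pi\arccos\big(e^{-\Delta\underline b/2}\big)}\le\Big(1-\frac{a_1}{a_2}\Big)^{-1/2}.\tag{5}$$

When $L$ and $\Delta(\overline b-\underline b)$ are large, the exponent $\sigma_p/2$ is close to $\pi^{-1}\arccos(e^{-\Delta\underline b/2})$. It is governed by how far observed prices move the log odds of the least price-sensitive consumer. Adding alternatives or widening the range of other covariates cannot raise $\sigma_p$ above $\overline\sigma$. Note also that $\sigma_p$ does not depend on the specified support $\mathcal B$.

### 4.3 Smoothness and independence restrictions

Smoothness and independence are the usual ways of restricting the RC distribution. Neither restores the parametric rate for willingness to pay. The next result allows unbounded integrands.

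**Theorem 4.5** (Smooth alternatives). *Suppose Assumptions 2.1 and 2.2 (i) hold. Let $F_0$ have a density $f_0$ that is continuous and positive on $\operatorname{int}K$. Let $T$ be $F_0$-integrable and continuous on $\operatorname{int}K$. For each $s\in(\sigma^\circ,1)$ there is a compact $K'\subset\operatorname{int}K$ with the following property. For every $m\in\mathbb N$ and every $c>0$, conclusions (i) and (ii) of Theorem 4.3 hold at this $s$ for some densities $f_0+g_n$, where $g_n\in C^\infty$ is supported in $K'$ and $\|g_n\|_{C^m}\le c$.*

For example, take $T(b)=|b_1-c_1|$ with the kink crossing $\operatorname{int}K$. Then $\sigma^\circ=0$. Since $T$ is bounded, no estimator of the density has a polynomial $\mathscr L_1$ rate uniformly over these smooth neighborhoods. The density rate in Rafi (2024, Theorem 4.2) therefore cannot hold uniformly.

**Proposition 4.1** (Independent RCs). *In the setting of Theorem 4.4 (iii), let $F_0$ be a product measure with a density positive almost everywhere on $K$. Let $T(b)=b_l/b_p$ with $l\neq p$ and $\mathbb E\beta_l\ne0$. Then conclusions (i) and (ii) of Theorem 4.3 hold for every $s>\overline\sigma$ with product measures $F_n$.*

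## 5 Two designs from the literature

The simulations of Rafi (2024) have $\mathcal X=[-2,2]^2$ and $K=[0,10]\times[-11,-1]$, so $\Delta\underline b=4$ and $\Delta\overline b=44$. By (5), $\overline\sigma<0.914$. The covariates $W$ are discrete there, but the lower bounds apply. They rule out the rate $n^{-0.457}$ for mean willingness to pay. Between $n=500$ and $n=4000$, the ratio of $n^{-0.457}$ to $n^{-1/2}$ changes by less than ten percent, so this bound is compatible with simulations that look parametric. With $\Delta\underline b=1/2$ and $\Delta\overline b=5$, (5) gives $\overline\sigma<0.435$, which is the example in the introduction.

León and Miguel (2017) estimate the value of a statistical life with independent triangular RCs. The support of their cost coefficient reaches zero. The ratio of the coefficients is integrable and unbounded on $\operatorname{int}K$, so $\sigma^\circ=0$. By Theorem 4.5, at such a distribution and with any bounded covariates, no polynomial rate is attainable uniformly over small smooth perturbations of the density.

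## 6 Conclusion

Under the assumptions of Theorems 4.2 and 4.3, the location of the complex singularities of an integrand determines the exponent at which its average can be learned. Likelihood methods attain that exponent without knowledge of the support. Three questions are left open: the size of the $n^{o(1)}$ factors, limit distributions, and matching upper bounds when Assumption 2.2 (ii) or (iii) fails.

## References

Aizenberg, L. A., and A. P. Yuzhakov. 1983. *Integral Representations and Residues in Multidimensional Complex Analysis.* American Mathematical Society.

Andersson, M., M. Passare, and R. Sigurdsson. 2004. *Complex Convexity and Analytic Functionals.* Birkhäuser.

Balasubramanian, R. 2011. "Zerofree region for exponential sums." arXiv:1106.3280.

Brudnyi, Yu. A., and M. I. Ganzburg. 1973. "On an extremal problem for polynomials in $n$ variables." *Mathematics of the USSR-Izvestiya* 7: 345–356.

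Cai, T. T., M. G. Low, and Y. Xia. 2013. "Adaptive confidence intervals for regression functions under shape constraints." *Annals of Statistics* 41: 722–750.

Chen, N.-X. 1990. "Modified Möbius inverse formula and its applications in physics." *Physical Review Letters* 64: 1193–1195.

Donoho, D. L., and R. C. Liu. 1991. "Geometrizing rates of convergence, II." *Annals of Statistics* 19: 633–667.

Escanciano, J. C. 2023. "Irregular identification of structural models with nonparametric unobserved heterogeneity." *Journal of Econometrics* 234: 106–127.

Fan, K. 1953. "Minimax theorems." *Proceedings of the National Academy of Sciences* 39: 42–47.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari. 2012. "The random coefficients logit model is identified." *Journal of Econometrics* 166: 204–212.

Fox, J. T., K. Kim, and C. Yang. 2016. "A simple nonparametric approach to estimating the distribution of random coefficients in structural models." *Journal of Econometrics* 195: 236–254.

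Gaillac, C., and E. Gautier. 2022. "Adaptive estimation in the linear random coefficients model when regressors have limited variation." *Bernoulli* 28: 504–524.

Grabovsky, Y., and N. Hovsepyan. 2019. "Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces." arXiv:1907.13325.

Hörmander, L. 1990. *An Introduction to Complex Analysis in Several Variables.* 3rd ed. North-Holland.

Ignatiadis, N., and S. Wager. 2022. "Confidence intervals for nonparametric empirical Bayes analysis." *Journal of the American Statistical Association* 117: 1149–1166.

Klimek, M. 1991. *Pluripotential Theory.* Oxford University Press.

Kong, L., M. Osterhaus, and M. Pen. 2026. "From dense grids to valid inference: Accounting for regularization bias in nonparametric random coefficient models." arXiv:2607.25416.

León, G., and E. Miguel. 2017. "Risky transportation choices and the value of a statistical life." *American Economic Journal: Applied Economics* 9: 202–228.

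Li, M., P. Zhang, and X. Bing. 2026. "Nonparametric maximum likelihood estimation for mixtures of logistic regressions." arXiv:2611.14445.

Low, M. G. 1997. "On nonparametric confidence intervals." *Annals of Statistics* 25: 2547–2554.

Polyanskiy, Y., and Y. Wu. 2019. "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

Rafi, A. 2024. "Nonparametric inference for a class of functionals in the random coefficients logit model." Working paper, Northwestern University, version of January 16.

Siciak, J. 1981. "Extremal plurisubharmonic functions in $\mathbb C^n$." *Annales Polonici Mathematici* 39: 175–211.

Stolarsky, K. B. 1981. "Zero-free regions of exponential sums." *Proceedings of the American Mathematical Society* 83: 486–488.

Wasserman, L., A. Ramdas, and S. Balakrishnan. 2020. "Universal inference." *Proceedings of the National Academy of Sciences* 117: 16880–16890.

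Zaharjuta, V. P. 1976. "Separately analytic functions, generalizations of Hartogs' theorem, and envelopes of holomorphy." *Mathematics of the USSR-Sbornik* 30: 51–67.

Zhang, Y., and S. Volgushev. 2026. "Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures." arXiv:2604.12087.

# Appendix

Constants $c,C>0$ may change from line to line. They never depend on $n$, $N$, $\varepsilon$ or the candidate $\theta$. Basic properties of psh functions are used as in Klimek (1991). A *competitor* is a function admitted in the supremum (2).

## A Proof of Theorem 4.1

### A.1 Lemmas required for the proof

The lemmas are proved in Appendix D. Assumptions 2.1 and 2.2 (i) are maintained.

**Lemma A.1.** *Let $A\subset\mathbb R^m$ be a finite union of convex bodies, let $O\subseteq\mathbb C^m$ be an open set containing $A$, and let $\eta\in(0,1)$. There are $\delta,C>0$ with the following property. If $H\in\mathcal O(O)$, $|H|\le M$ on $O$, and $|H|\le\varepsilon$ on $A$ outside a set of Lebesgue measure at most $\delta$, then $|H|\le C\varepsilon^{1-\eta}M^\eta$ on the complex $\delta$-neighborhood of $A$.*

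*If $\mu$ is a probability measure on $A$ with an almost everywhere positive density, the conclusion holds with $\varepsilon=\int|H|\,\mathrm d\mu$ and a constant depending on $\mu$.*

**Lemma A.2.**

*(i) The function $u$ is continuous and psh, $0\le u<1$, and $\{u=0\}=K$. The set $\{u\le r\}$ is compact for $r<1$, and $\Omega$ is pseudoconvex.*

*(ii) Every component of $\Omega_s$ meets $K$.*

*(iii) Let $f\in\mathcal O(\Omega)$, $0<r<1$ and $N>0$. If $|f|\le M$ on $K$ and $|f|\le Me^N$ on $\{u\le r\}$, then $|f|\le Me^{Nu/r}$ on $\{u\le r\}$.*

**Lemma A.3.** *Let $g\in C_c^\infty(\Omega)$. Suppose $u\ge r$ on $\operatorname{supp}\bar\partial g$, and let $b_0\in\Omega\setminus\operatorname{supp}\bar\partial g$. There are $f_N\in\mathcal O(\Omega)$, $N\ge0$, with $f_N(b_0)=g(b_0)$, such that for each compact $E\subset\Omega$ and each $\eta>0$,*

$$|f_N-g|\le C_{E,\eta}\,e^{N(u-r+\eta)}\quad\text{on }E.$$

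**Lemma A.4.** *If $\sum_{j=0}^Je^{\zeta_j}=0$, then the convex hull of $\{\zeta_j-\zeta_k\}_{j,k}$ meets the segment $i\pi+[-\log J,\log J]$. Consequently, $\sum_je^{w_j'\alpha_0+x_j'z}\ne0$ for every admissible menu and every $z\in\Omega$.*

**Lemma A.5.** *Suppose Assumption 2.2 holds in full. For each $\eta\in(0,1)$ there are a compact set $E$ with $\mathcal B\subset E\subset\Omega$ and a constant $C$, neither depending on $F_0$, such that for all $\theta\in\Theta$ and $f\in\mathcal O(\Omega)$,*

$$|\alpha-\alpha_0|\le C\rho(\theta)^{1-\eta},\qquad\Big|\int f\,\mathrm d(F-F_0)\Big|\le C\rho(\theta)^{1-\eta}\max_E|f|.$$

**Lemma A.6.** *Suppose Assumption 2.2 holds in full. For each $\eta>0$ there is a constant $C$, common to all $F_0$ with $F_0(K)=1$, such that $\int e^{Nu}\,\mathrm dF\le Ce^{\eta N}$ whenever $N\ge0$ and $\rho(\theta)\le e^{-N}$.*

For a convex set $\mathcal N\subseteq\mathrm{PM}(\mathcal B)-F_0$ containing zero, define

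$$\omega_{\mathcal N}(\varepsilon)=\sup\Big\{\Big|\int T\,\mathrm d\nu\Big|:\ \nu\in\mathcal N,\ \rho(\alpha_0,F_0+\nu)\le\varepsilon\Big\}.$$

Write $\omega$ when $\mathcal N=\mathrm{PM}(\mathcal B)-F_0$.

**Lemma A.7.** *If $\omega_{\mathcal N}(\varepsilon)<\infty$, there is $f\in\mathcal O(\Omega)$, real on $\mathbb R^d$, such that $\int(T-f)\,\mathrm d\nu\le\omega_{\mathcal N}(\varepsilon)$ for all $\nu\in\mathcal N$, and $\max_E|f|\le C_E\,\omega_{\mathcal N}(\varepsilon)/\varepsilon$ for every compact $E\subset\Omega$.*

**Lemma A.8.** *Let $0<s'\le s<1$. Let $H_N\in\mathcal O(\Omega)$ be defined along a sequence $N\to\infty$ and satisfy*

$$\max_E|H_N|\le C_Ee^{(1-s)N}\quad\text{for every compact }E\subset\Omega.\tag{6}$$

*(i) If $\max_K|H_N|\le Ce^{-s'N}$, then $H_N\to0$ exponentially fast on each compact subset of $\Omega_{s'}$.*

*(ii) If $F_0$ has a density positive almost everywhere on $K$ and $\int|H_N|\,\mathrm dF_0\le Ce^{-sN}$, the same holds on $\Omega_s$.*

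### A.2 Proof of the theorem from the lemmas

*Part (i).* Choose $s<r<r'<\sigma$. Let $\widetilde T\in\mathcal O(\Omega_{r'})$ equal $T$ on $\mathcal B\cap\Omega_{r'}$. Take $\chi\in C_c^\infty(\Omega_{r'})$ equal to one near $\{u\le r\}$, and apply Lemma A.3 to $g=\chi\widetilde T$.

Put $\eta=(r-s)/2$ and take $E$ from Lemma A.5. On $\mathcal B$, the difference $T-g$ is bounded and vanishes where $u\le r$. Hence

$$|T-f_N|\le Ce^{N(u-r+\eta)}\ \text{ on }\mathcal B,\qquad\max_E|f_N|\le Ce^{N(1-r+\eta)}.$$

If $\rho(\theta)\le e^{-N}$, Lemmas A.5 and A.6 give

$$\Big|\int T\,\mathrm d(F-F_0)\Big|\le Ce^{-N(1-\eta)}e^{N(1-r+\eta)}+Ce^{N(\eta-r)}\int e^{Nu}\,\mathrm d(F+F_0)\le Ce^{-sN}.$$

So the left side is at most $C\rho(\theta)^s$, the case $\rho(\theta)>1$ being trivial. Replacing $\alpha_0$ by $\alpha$ in $t$ adds at most $C|\alpha-\alpha_0|\le C\rho(\theta)^{1-\eta}$. Since $\rho$ is bounded and $1-\eta\ge s$, (4) follows.

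*Part (ii).* Suppose $\omega(\varepsilon)\le C\varepsilon^s$ for all $\varepsilon>0$, where $0<s<1$. Apply Lemma A.7 with $\varepsilon=e^{-N}$ and take $\nu=\delta_b-F_0$. After adding the constant $\int(T-f)\,\mathrm dF_0+\omega(\varepsilon)$ to $f$, we obtain a majorant $f_N^+$ of $T$. The same argument for $-T$ gives a minorant $f_N^-$. Both satisfy (6), and

$$f_N^-\le T\le f_N^+\ \text{ on }\mathcal B,\qquad\int|f_N^\pm-T|\,\mathrm dF_0\le Ce^{-sN}.\tag{7}$$

Apply Lemma A.8 (ii) to $f_{N+1}^+-f_N^+$ and to $f_N^+-f_N^-$ along the integers. It shows that $f_N^+$ and $f_N^-$ converge locally uniformly on $\Omega_s$ to the same holomorphic function. By (7), the limit equals $T$ on $\mathcal B\cap\Omega_s$. Thus $s\le\sigma$.

This settles the case $\sigma<1$, since (4) for one exponent implies it for all smaller non-negative ones. If $\sigma=1$, choose $b$ with $T(b)\neq\tau_0$. Small multiples of $\delta_b-F_0$ give $\omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$, which excludes $s>1$. □

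## B Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Given $\widetilde\theta$, the product defining $\mathcal C_n$ has expectation one at $\theta=\theta_0$. By Markov's inequality, $\Pr(\theta_0\notin\mathcal C_n)\le a/2$. By Hoeffding's inequality, $\Pr(|\tau(\theta_0,\widehat G_n)-\tau_0|>e_n)\le a/2$. This proves (i).

For (ii), note that $|\kappa|\le2$ when all the indices $w_j'\alpha+x_j'b$ have imaginary part at most $\pi/3$ in absolute value. So the functions $P_\theta(y,\cdot)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal S$. Cover $\mathcal S$ by finitely many small polydiscs, truncate the Taylor series at degree $C\log n$, and round the coefficients. This shows that the class has a $1/n$-net in the supremum norm whose log-cardinality is at most $C(\log n)^q$, where $q=(J+1)(d_W+d)+1$.

On $\mathcal S$, the probabilities $P_\theta$ are bounded away from zero. Hence $\log(P_{\theta_0}/P_\theta)$ is bounded, has mean between $c\rho(\theta)^2$ and $C\rho(\theta)^2$, and has variance at most $C\rho(\theta)^2$. Put $\lambda_n=(\log n)^q/n$. Bernstein's inequality on the net gives, with probability at least $1-1/n$,

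$$c\rho(\theta)^2-C\lambda_n\le\ell_n(\theta_0)-\ell_n(\theta)\le C\rho(\theta)^2+C\lambda_n\quad\text{for all }\theta\in\Theta.\tag{8}$$

Together with (3), this gives $\rho(\widehat\theta_n)^2\le C\lambda_n$. On the second half of the sample, (8) gives $\rho(\widetilde\theta)^2\le C\lambda_n$. On the first half, it then gives $\sup_{\theta\in\mathcal C_n}\rho(\theta)^2\le C\lambda_n$.

By Assumption 2.3 and Hoeffding's inequality on a net in $(\alpha,b)$,

$$\sup_{\theta\in\Theta}|\tau(\theta,\widehat G_n)-\tau(\theta,G_0)|\le C\sqrt{\log n/n}$$

with probability at least $1-1/n$. Now apply (4) with an exponent strictly between $s$ and $\sigma$. On the exceptional event, which has probability $O(1/n)$, the error and the length are bounded. □

*Proof of Theorem 4.3.* Let $\varepsilon_n=c_0n^{-1/2}$. Choose $\nu_n\in\mathcal N$ such that $F_n=F_0+\nu_n$ satisfies $\rho(\alpha_0,F_n)\le\varepsilon_n$ and

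$$\delta_n:=\Big|\int T\,\mathrm d\nu_n\Big|\ge\omega_{\mathcal N}(\varepsilon_n)/2.$$

The Kullback–Leibler divergence between the two sample laws is at most $Cc_0^2$. Take $c_0\le1$ so small that their total variation distance is at most $1/2-a$.

The two expected absolute errors of any estimator then sum to at least $\delta_n/2$. An interval that is valid under both laws contains both values of the functional with $F_0$-probability at least $1/2-a$. Its expected length is thus at least $(1/2-a)\delta_n$.

The function $\omega_{\mathcal N}$ is monotone, and $\varepsilon_n/\varepsilon_{n+1}$ is bounded. So both conclusions hold at $s$ whenever $\omega_{\mathcal N}(\varepsilon)/\varepsilon^s$ is unbounded as $\varepsilon\downarrow0$. They hold with $\lim$ if this ratio tends to infinity. Theorem 4.1 (ii) gives unboundedness for $\mathcal N=\mathrm{PM}(\mathcal B)-F_0$. □

## C Proofs of the results in Sections 4.2 and 4.3

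*Proof of Corollary 4.1.* The compact sets $\{u\le s\}$ decrease to $K$ as $s\downarrow0$. Hence every neighborhood of $K$ contains some $\Omega_s$, which proves the first claim.

For $s$ near one, $\mathcal B\subset\Omega_s$. The components of $\Omega_s$ containing $\mathcal B$ increase to $\Omega$. If $\sigma=1$, the extensions on these components agree by the identity theorem and define a function in $\mathcal O(\Omega)$. The converse is immediate.

By Lemma A.4, the integrands in Example 2.1 are holomorphic on $\Omega$. They are locally bounded there, uniformly over admissible menus, so their averages are holomorphic too. □

*Proof of Theorem 4.4.* The set $\Pi$ contains zero, is closed in $\Omega$ and misses $K$. Lemma A.2 (i) shows that the minimum $\sigma_p$ exists and lies in $(0,1)$. The set $\Pi$ is also star-shaped and hence connected.

*Parts (i) and (ii).* If $\Psi=0$ on $\Pi$, then $\Psi/z_p\in\mathcal O(\Omega)$ and $\sigma=1$. In any case $\Psi/z_p\in\mathcal O(\Omega_{\sigma_p})$, so $\sigma^\circ\ge\sigma\ge\sigma_p$.

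Suppose $s>\sigma_p$ and $f\in\mathcal O(\Omega_s)$ equals $T$ on $\operatorname{int}K$. By Lemma A.2 (ii), each component of $\Omega_s$ contains one of the convex bodies that form $K$. Hence $z_pf=\Psi$ on $\Omega_s$. Then $\Psi$ vanishes on the non-empty relatively open set $\Pi\cap\Omega_s$, and so on all of $\Pi$. In case (ii) it follows that $\sigma^\circ=\sigma_p$.

Next suppose $\omega(e^{-N})\le Ce^{-sN}$ along some sequence $N\to\infty$, where $\sigma_p<s<1$. Construct $f_N^+$ as in (7) along this sequence. Lemma A.8 (ii) applies to $H_N=z_pf_N^+-\Psi$. Since $H_N=-\Psi$ on $\Pi$, we again find that $\Psi$ vanishes on $\Pi\cap\Omega_s$. In case (ii), therefore, $\omega(\varepsilon)/\varepsilon^s\to\infty$ for every $s>\sigma_p$.

Example 2.2 clearly falls under (ii). In Example 2.3, Lemma A.4 and star-shapedness give holomorphic logarithms on $\Omega$ that are real on $\mathbb R^d$. If only prices change, the two sums agree on $\Pi$. Their logarithms agree at zero and hence on $\Pi$. If a product is withdrawn, then $\Psi(0)<0$.

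*Part (iii).* By symmetry, take $b_p>0$. Let $\Sigma=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\pi\}$ and $I=[\Delta\underline b,\Delta\overline b]$. Define

$$U=\mathbb C\setminus\{\lambda(i\pi+v):\ \lambda,v\in\mathbb R,\ |\lambda|\ge1,\ |v|\le L\}.\tag{9}$$

Since $\mathcal D$ is convex and symmetric, $z\in\Omega$ if and only if $x'z\in U$ for all $x\in\mathcal D$. Let $h_\Sigma$ and $h_U$ be the bounded harmonic functions on $\Sigma\setminus I$ and $U\setminus I$ that equal zero on $I$ and one on the outer boundary.

The exponential maps $\Sigma\setminus I$ onto $\mathbb C\setminus((-\infty,0]\cup[a_1,a_2])$. On this domain, the real part of $\int_y^{a_1}\{\xi(a_1-\xi)(a_2-\xi)\}^{-1/2}\mathrm d\xi$ is bounded and harmonic in $y$. It is constant on each slit, because the integrand is imaginary there. Hence $h_\Sigma(0)=\overline\sigma$.

Fix the non-price coordinates of $z$ at real values taken from $K$, and set $z_p=\zeta/\Delta$ with $\zeta\in\Sigma$. This slice lies in $\Omega$. The maximum principle gives $u\le h_\Sigma(\zeta)$ on it, so $\sigma_p\le\overline\sigma$.

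Conversely, $\mathcal D$ contains $\Delta$ times the $p$th unit vector. So $h_U(\Delta z_p)$ is a competitor, and $\sigma_p\ge h_U(0)$. The difference $h_\Sigma-h_U$ is at most one and vanishes on $I$ and on $\pm i\pi+[-L,L]$. At zero it is therefore at most the harmonic measure in $\Sigma$ of $\partial\Sigma\cap\{|\operatorname{Re}\zeta|>L\}$. Mapping to a half-plane by $e^{\zeta/2}$ shows that this measure is $(4/\pi)\arctan e^{-L/2}$.

Finally, removing the factor $(a_2-y)^{-1/2}$ from both integrals in $\overline\sigma$ leaves $(2/\pi)\arccos(a_1^{-1/2})$. That factor increases from $a_2^{-1/2}$ to $(a_2-a_1)^{-1/2}$ on $[0,a_1]$, which gives the second part of (5). □

*Proof of Theorem 4.5.* For given $K',m,c$, let $\mathcal N$ be the set of smooth $g$ supported in $K'$ with $\int g=0$ and $\|g\|_{C^m}\le\min\{c,\min_{K'}f_0\}$. By the proof of Theorem 4.3, it suffices to reach a contradiction from the following supposition: for every $K'$ there are $m,c$ with $\omega_{\mathcal N}(\varepsilon)=O(\varepsilon^s)$.

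Fix $\eta>0$ with $s-2\eta>\sigma^\circ$. Take $\delta$ from Lemma A.1 for $A=K$ and a neighborhood $O\Subset\Omega$ of $K$. Let $V\Subset\operatorname{int}K$ be an open subset of $\mathbb R^d$ that meets the interior of each convex piece of $K$ and omits Lebesgue measure at most $\delta$. Let $K'\subset\operatorname{int}K$ be a compact neighborhood of $\overline V$.

Lemma A.7 with $\varepsilon=e^{-N}$ gives functions $f_N$ satisfying (6). Add a constant to $f_N$ so that $\int(T-f_N)g_0=0$ for one fixed smooth $g_0$ supported in $K'$ with $\int g_0=1$. Since $\mathcal N$ is symmetric,

$$\Big|\int(T-f_N)g\Big|\le Ce^{-sN}\|g\|_{C^m}\quad\text{for all smooth }g\text{ supported in }K'.\tag{10}$$

Put $H_N=f_{N+1}-f_N$ and choose an integer $k\ge(m+d)/\eta$. Convolve $H_N$ with a smooth compactly supported kernel of order $k$ and bandwidth $h=e^{-N/k}$. For large $N$, (10) bounds the convolution on $V$ by $Ce^{-sN}h^{-m-d}$. By Cauchy's estimates, the convolution differs from $H_N$ by at most $Ch^ke^{(1-s)N}$. So $|H_N|\le Ce^{(\eta-s)N}$ on $V$.

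Lemma A.1 now gives $|H_N|\le Ce^{(2\eta-s)N}$ on $K$. By Lemma A.8 (i), $f_N$ converges to some $f\in\mathcal O(\Omega_{s-2\eta})$. By (10) and continuity, $f=T$ on $V$.

Repeating the argument with a larger $V$ gives another limit. It agrees with $f$ on an open part of each convex piece of $K$, and hence on $K$. Thus $f=T$ on $\operatorname{int}K$, which contradicts $s-2\eta>\sigma^\circ$. □

*Proof of Proposition 4.1.* Let $\mathcal N$ consist of the perturbations that change only the price marginal of $F_0$. This set is convex. Average the function from Lemma A.7 over the non-price coefficients. The result is holomorphic on the strip $\Delta^{-1}\Sigma$ and obeys the same bounds on compact sets. The averaged integrand is $\mathbb E\beta_l/b_p$.

Lemmas A.2 and A.8 hold for this strip with the same proofs, with $\Sigma$ in place of $U$. Its extremal function is $h_\Sigma(\Delta\,\cdot)$, which equals $\overline\sigma$ at zero. The subsequence argument for Theorem 4.4 (ii), with $\Psi\equiv\mathbb E\beta_l$, now gives $\omega_{\mathcal N}(\varepsilon)/\varepsilon^s\to\infty$ for every $s>\overline\sigma$. □

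## D Proofs of the lemmas

### D.1 Proof of Lemma A.1

We may take $M=1$ and $0<\varepsilon<1$. By compactness, it suffices to prove the bound near each point of $A$. Every such point is a vertex of an arbitrarily small non-degenerate parallelepiped $Q\subseteq A$. After an affine change of coordinates, the point is zero, $Q=[0,1]^m$, and $O$ contains the closed polydisc of radius $4$.

Let $q$ be the Taylor polynomial of $H$ of degree $N=\lceil\log_2(1/\varepsilon)\rceil$. Then $|H-q|\le2^{-N}\le\varepsilon$ on the polydisc of radius $2$. So $|q|\le2\varepsilon$ on $Q$ outside a set of relative measure $\lambda$, where $\lambda\to0$ as $\delta\to0$.

The Remez inequality of Brudnyi and Ganzburg (1973) bounds the maximum of such a polynomial over a convex body:

$$\max_Q|q|\le2\varepsilon\,\mathsf T_N\Big(\frac{1+\lambda^{1/m}}{1-\lambda^{1/m}}\Big).$$

Here $\mathsf T_N$ is the Chebyshev polynomial, and $\mathsf T_N(y)\le(y+\sqrt{y^2-1})^N$ for $y\ge1$. Bernstein's growth inequality in each variable gives $|q|\le\varrho^{mN}\max_Q|q|$ on the product of the ellipses with foci $0,1$ and parameter $\varrho>1$. For $\lambda$ and $\varrho-1$ small, the two growth factors together are at most $2^{\eta N}\le2\varepsilon^{-\eta}$. This proves the first claim.

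For the second, choose $c>0$ so that the density of $\mu$ is below $c$ on a set of measure at most $\delta/2$. By Markov's inequality, $|H|\le(2/c\delta)\int|H|\,\mathrm d\mu$ outside a set of measure at most $\delta$. □

### D.2 Proof of Lemma A.2

The set $U$ in (9) is a proper star-shaped domain. Let $\varphi$ map it conformally onto the unit disc, and put $\psi_0(z)=\max_{x\in\mathcal D}|\varphi(x'z)|$. This function is continuous, psh and less than one on $\Omega$. Its sublevel sets $\{\psi_0\le r\}$ with $r<1$ are compact, because $\mathcal D$ contains a ball about zero. With $c=\max_K\psi_0$, the function $\psi=(\psi_0-c)/(1-c)$ is a competitor. So $u\ge\max(\psi,0)$, and the psh exhaustion $1/(1-\psi)$ shows that $\Omega$ is pseudoconvex.

The upper semicontinuous regularization $u^*$ is psh. At a point of $K$, use the coordinates of Section D.1. Let $h$ be harmonic on the disc of radius $4$ slit along $[0,1]$, with value zero on the slit and one on the circle. The maximum principle, applied one variable at a time, gives $\phi(z)\le\sum_jh(z_j)$ for every competitor $\phi$. Hence $u^*=0$ on $K$. So $u^*$ is a competitor and $u=u^*$. The maximum principle gives $u<1$.

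I use the following gluing argument. Let $0<r<1$. Suppose $\phi$ is psh near $\{\psi\le r\}$, is at most $r$ there, and is non-positive on $K$. The function equal to $\max(\phi,\psi)$ on $\{\psi<r\}$ and to $\psi$ elsewhere is a competitor. Therefore $\phi\le u$ on $\{\psi\le r\}$.

For all small $y\in\mathbb C^d$, this applies to $\phi=u(\cdot+y)-(1-r)$. Since $r$ can be arbitrarily close to one, $u$ is continuous. Its sublevel sets $\{u\le r\}$ are then compact, because $u\ge\psi$.

Compact subsets of $\mathbb R^d$ are polynomially convex. So for $z_0\in\Omega\setminus K$ there is a polynomial $q$ with $|q(z_0)|>1\ge\max_K|q|$. Gluing a small multiple of $\log|q|$ gives $u(z_0)>0$. This proves (i).

If a component of $\Omega_s$ missed $K$, replacing $u$ by $s$ on it would give a larger competitor. This proves (ii). By (i), the gluing argument also holds with $u$ in place of $\psi$. Applying it to $(r/N)\log(|f|/M)$ proves (iii). □

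### D.3 Proof of Lemma A.3

Hörmander (1990, Theorem 4.4.2) states the following. On a pseudoconvex open set, for any psh $\Phi$ and any $\bar\partial$-closed $(0,1)$-form $\gamma$ with $\int|\gamma|^2e^{-\Phi}<\infty$, there is $\xi$ with $\bar\partial\xi=\gamma$ and

$$\int|\xi|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\Phi}.$$

Take $\gamma=\bar\partial g$ and $\Phi=2Nu+2d\log|z-b_0|$. The right side is at most $Ce^{-2Nr}$. The function $f_N=g-\xi$ is holomorphic, so $\xi$ is smooth. Since $|z-b_0|^{-2d}$ is not integrable at $b_0$, we have $\xi(b_0)=0$.

About each $z\in E$ take a ball $B$, of a small fixed radius, on which $u$ varies by at most $\eta$. Then $\|\xi\|_{\mathscr L_2(B)}\le Ce^{N(u(z)-r+\eta)}$. If $B$ misses $\operatorname{supp}\bar\partial g$, then $\xi$ is holomorphic on $B$ and the mean value inequality finishes the proof. Otherwise $u(z)-r+\eta\ge0$. The mean value inequality for $f_N$ then gives $|\xi(z)|\le C(1+\|\xi\|_{\mathscr L_2(B)})$, which suffices. □

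### D.4 Proof of Lemma A.4

Suppose the hull $H$ misses the segment. Since $0\in H$, strict separation gives a real number $c$ with

$$\operatorname{Im}\zeta-c\operatorname{Re}\zeta<\pi-|c|\log J\quad\text{for all }\zeta\in H.$$

We may perturb $c$ so that it is non-zero. Because $H=-H$, conjugating every $\zeta_j$ reverses the sign of $c$. So assume $c>0$.

Relabel so that $\zeta_0$ has the largest imaginary part, and write $\zeta_j-\zeta_0=p_j-iq_j$ with $q_j\ge0$. The inequality at $\zeta_0-\zeta_j$ gives $e^{p_j}<e^{(\pi-q_j)/c}/J$. Put $\vartheta=\arctan c$. Since $\sum_je^{p_j+iq_j}=0$,

$$\sin\vartheta+\sum_{j=1}^Je^{p_j}\sin(\vartheta+q_j)=0.$$

If the $j$th term is negative, then $y=\vartheta+q_j-\pi>0$. The absolute value of that term is less than $J^{-1}e^{(\vartheta-y)/c}\sin y$. Over $y\ge0$, the function $e^{-y/c}\sin y$ is largest at $y=\vartheta$. So every negative term exceeds $-J^{-1}\sin\vartheta$. The left side is then positive, a contradiction.

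For the second claim, a menu with one alternative is trivial. Otherwise apply the first claim, with a smaller $J$ if necessary. Each point of the hull has the form $v+x'z$ with $|v|\le R$ and $x\in\mathcal D$. A zero of the sum thus gives $x'z\in i\pi+[-L,L]$, so $z\notin\Omega$. □

### D.5 Proof of Lemma A.5

Write $\nu=F-F_0$ and $\rho=\rho(\theta)$. Call a quantity *small* if, for every $\eta\in(0,1)$, its absolute value is at most $C_\eta\rho^{1-\eta}$.

*Step 1: non-random coefficients.* As noted in Appendix B, the functions $P_\theta(y,\cdot)$ are uniformly bounded and holomorphic near $\mathcal S$. By Lemma A.1 with $\mu=G_0$, $\max_{\mathcal S}|P_\theta-P_{\theta_0}|$ is small.

When all the $x_j$ are equal, the log odds of alternative $1$ against alternative $0$ are $(w_1-w_0)'\alpha$. The set $\mathcal W-\mathcal W$ contains a ball about zero, and the probabilities are bounded below. So $|\alpha-\alpha_0|$ is small. Since $\kappa$ is Lipschitz in $\alpha$, the integral $\int\kappa(y,w,x;\alpha_0,b)\,\nu(\mathrm db)$ is uniformly small on $\mathcal S$.

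*Step 2: binary choices.* For $1\le k\le J$, give $k$ alternatives the covariates $(w,x)$ and the others $(\tilde w,\tilde x)$. Conditional on $b$, the log odds of the first group are

$$\log\frac k{J+1-k}+(w-\tilde w)'\alpha_0+(x-\tilde x)'b.$$

The first term runs from $-\log J$ to $\log J$ in steps of at most $\log4\le2R$. The first two terms therefore cover $[-L,L]$. Consequently,

$$Q(v,x)=\int\tanh\big((v+x'b)/2\big)\,\nu(\mathrm db)$$

is uniformly small on $\mathcal Z$.

*Step 3: removing all but two poles.* Let $\gamma(y)=4y/(y^2+\pi^2)$, and let $\mu$ now denote the Möbius function. For real $y$, the partial fraction expansion of $\tanh$ and Möbius inversion give

$$\tanh\frac y2=\sum_{m\ge1\text{ odd}}\frac1m\gamma\Big(\frac ym\Big),\qquad\gamma(y)=\sum_{m\ge1\text{ odd}}\frac{\mu(m)}m\tanh\frac y{2m}.$$

The inversion is valid because $|\gamma(y)|\le|y|$ makes the double series absolutely convergent. Hence

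$$S(v,x):=\int\gamma(v+x'b)\,\nu(\mathrm db)=\sum_{m\ge1\text{ odd}}\frac{\mu(m)}mQ\Big(\frac vm,\frac xm\Big).$$

For $(v,x)\in\mathcal Z$, the term $|Q(v/m,x/m)|$ is at most both $\max_{\mathcal Z}|Q|$ and $C/m$. It is thus at most $(\max_{\mathcal Z}|Q|)^{1-\eta}(C/m)^\eta$. So $S$ is uniformly small on $\mathcal Z$.

*Step 4: isolating one pole.* Put $\Gamma_k(v,x)=\int(v+x'b-i\pi)^{-k}\,\nu(\mathrm db)$. Both $S$ and $\Gamma_k$ are holomorphic, and bounded uniformly in $\nu$, on a fixed complex neighborhood of the convex body $\mathcal Z$. Direct differentiation and integration give

$$S+(v+i\pi)\partial_vS+x'\partial_xS=-4\pi i\,\Gamma_2,\qquad\Gamma_1(v,x)=(v-i\pi)\int_0^1\Gamma_2(v,\lambda x)\,\mathrm d\lambda.$$

By Lemma A.1 and Cauchy's estimates, the first derivatives of $S$ are uniformly small on $\mathcal Z$. Hence so are $\Gamma_2$ and $\Gamma_1$.

The function $\Gamma_d$ is a constant multiple of $\partial_v^{d-1}\Gamma_1$. Fix $\eta$. Lemma A.1 and Cauchy's estimates give $\delta>0$ with

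$$|\Gamma_d|\le C\rho^{1-\eta}\quad\text{on }\mathcal Z_\delta,\tag{11}$$

where $\mathcal Z_\delta$ is the open $\delta$-neighborhood of $\mathcal Z$ in $\mathbb C^{1+d}$. Reduce $\delta$ so that $\delta(1+|b|^2)^{1/2}\le\pi/2$ on $\mathcal B$.

*Step 5: superposition.* Define

$$E_0=\big\{z\in\mathbb C^d:\ |v+x'z-i\pi|\ge\delta(1+|z|^2)^{1/2}\text{ for all }(v,x)\in\mathcal Z\big\}.$$

This is a closed set with $\mathcal B\subset E_0\subset\Omega$. Taking $(v,x)=0$ shows that it is bounded.

At a point outside $E_0$, some $(v,x)\in\mathcal Z$ violates the inequality, and it does so on a neighborhood of that point. On this neighborhood, the smooth map

$$z\mapsto(\tilde v,\tilde x)=(v,x)-\frac{v+x'z-i\pi}{1+|z|^2}\,(1,\bar z)$$

takes values in $\mathcal Z_\delta$ and satisfies $\tilde v+\tilde x'z=i\pi$. Both properties survive convex combinations. A partition of unity therefore gives a smooth map $(v(\cdot),x(\cdot)):\mathbb C^d\setminus E_0\to\mathcal Z_\delta$ with $v(z)+x(z)'z=i\pi$.

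Take a smoothly bounded domain $D$ with $E_0\subset D\Subset\Omega$. For $z\in\partial D$ and $b\in\mathcal B$, the quantity

$$x(z)'(z-b)=i\pi-v(z)-x(z)'b$$

has imaginary part at least $\pi/2$, so it is non-zero.

The Cauchy–Fantappiè formula (Aizenberg and Yuzhakov 1983, §3) states that there is a finite complex measure $\mathfrak m$ on $\partial D$, depending only on $D$ and $x(\cdot)$, such that

$$f(b)=\int_{\partial D}\frac{f(z)}{[x(z)'(z-b)]^d}\,\mathfrak m(\mathrm dz).$$

It holds for every $f$ holomorphic near $\overline D$ and every $b\in D$ for which the denominator has no zero on $\partial D$. Integrating against $\nu$ gives

$$\int f\,\mathrm d\nu=(-1)^d\int_{\partial D}f(z)\,\Gamma_d(v(z),x(z))\,\mathfrak m(\mathrm dz).$$

The lemma follows from (11), with $E=\overline D$. □

### D.6 Proof of Lemma A.6

Let $\eta\in(0,1)$. Take $E$ from Lemma A.5 and enlarge it so that it is invariant under conjugation. Fix $b_0\in\mathcal B$ and put $u_0=u(b_0)$. Let $g$ be a smooth bump function that equals one near $b_0$ and is supported in $\{u>u_0-\eta\}$. Lemma A.3, with its index fixed at a large integer $m$, gives $f\in\mathcal O(\Omega)$ with

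$$f(b_0)=1,\qquad|f|\le e^{m(u-u_0+3\eta)}\ \text{ on }E.$$

Put $k=\lceil N/(2m)\rceil$ and $H(z)=\{f(z)\overline{f(\bar z)}\}^k$. Then $H\in\mathcal O(\Omega)$, and $H=|f|^{2k}\ge0$ on $\mathcal B$. Moreover, $H\le Ce^{N(3\eta-u_0)}$ on $K$, and $|H|\le Ce^{N(1+3\eta-u_0)}$ on $E$. Since $F_0(K)=1$, Lemma A.5 gives

$$\int H\,\mathrm dF\le Ce^{N(4\eta-u_0)}.$$

On a neighborhood $V$ of $b_0$ in $\mathcal B$ that does not depend on $N$, we have $|f|\ge e^{-m\eta}$ and $u\le u_0+\eta$. Because $H$ and $F$ are non-negative, $\int_Ve^{Nu}\,\mathrm dF\le Ce^{6\eta N}$. Cover $\mathcal B$ by finitely many such neighborhoods and rename $\eta$. □

### D.7 Proof of Lemma A.7

Let $\mathbb H$ be the real $\mathscr L_2$ space of counting measure times $G_0$, and put $P_\nu=\int\kappa(\cdot\,;\alpha_0,b)\,\nu(\mathrm db)\in\mathbb H$. Write $\omega_*=\omega_{\mathcal N}(\varepsilon)$. Shrinking $\nu$ toward zero when $\|P_\nu\|>\varepsilon$ shows that

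$$\int T\,\mathrm d\nu\le\omega_*+(\omega_*/\varepsilon)\|P_\nu\|\quad\text{for all }\nu\in\mathcal N.$$

Equivalently,

$$\sup_{\nu\in\mathcal N}\ \min_{\|q\|\le\omega_*/\varepsilon}\Big\{\int T\,\mathrm d\nu-\langle q,P_\nu\rangle\Big\}\le\omega_*.$$

The expression is affine in each variable and weakly continuous in $q$. Both sets are convex, and the ball is weakly compact. Under these conditions the minimax theorem of Fan (1953) allows the supremum and the minimum to be exchanged. So one $q$ works for all $\nu$.

Put $f(z)=\langle q,\kappa(\cdot\,;\alpha_0,z)\rangle$, with the pairing extended complex-linearly. By Lemma A.4, $\kappa$ is holomorphic in $z\in\Omega$ and bounded on $\mathcal S\times E$ for each compact $E\subset\Omega$. Hence $f$ has the stated properties. □

### D.8 Proof of Lemma A.8

In case (i), Lemma A.2 (iii) gives $|H_N|\le C_re^{N(u/r-s')}$ on $\{u\le r\}$. On a compact subset of $\Omega_{s'}$, the factor $u/r-s'$ is uniformly negative once $r$ is close to one.

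In case (ii), Lemma A.1 with $\mu=F_0$ gives $\max_K|H_N|\le C_\eta e^{(\eta-s)N}$ for every $\eta\in(0,s)$. Apply case (i) with $s'=s-\eta$ and let $\eta\downarrow0$. □
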